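# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR RECURSIVE LOCAL POLYNOMIAL FITTING UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem of Vilar-Fernández and Vilar-Fernández (1998) for recursive local polynomial regression with strongly mixing data. We retain their conditions on the kernel, moments, mixing rate and conditional densities, and part of their regularity condition on the bandwidths. Two further assumptions, which served a blocking and a truncation argument, are removed. The proof rests on one inequality, which bounds the effect of dependence on the variance and on the characteristic function at the same time. Joint asymptotic normality of the estimators of the regression function and its derivatives follows when the limiting design matrix is nonsingular. For a fit of degree $p$, the bias term may be replaced by its limit if $nh_n^{2p+3}=O(1)$. An example shows that this restriction, missing from the original corollary, cannot simply be omitted.

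*Key words and phrases:* Local polynomial fitting, recursive estimation, strong mixing, characteristic functions, central limit theorem.

## 1. Introduction

Local polynomial fitting estimates a regression function and its derivatives through a single weighted least squares problem; see Fan and Gijbels (1996). If each observation keeps the bandwidth assigned to it on arrival, the fit can be updated without returning to past data. Vilar-Fernández and Vilar-Fernández (1998), hereafter VV, studied this recursive estimator for strongly mixing processes. Their main result, Theorem 3, is a central limit theorem for the vector of weighted errors, from which the limit law of the estimator is deduced.

Their proof, modelled on Masry and Fan (1997), has seven steps. It cuts the sum into large and small blocks, discards the small ones, decouples the large ones, truncates the responses and then removes the truncation. Blocks and truncation also appear in Amiri (2013), who extends the work of Roussas and Tran (1992) on recursive kernel regression, and they remain in use (Schafgans and Zinde-Walsh (2026)).

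A second line of work avoids blocks through Lindeberg's method: see Rio (1997), Dedecker (1998), Coulon-Prieur and Doukhan (2000) and Neumann (2013). In this way El Machkouri (2011) treats density estimators for mixing fields with no bandwidth condition beyond those of the independent case. Recursive kernel estimators on random fields are studied by El Machkouri and Reding (2021). The usual Lindeberg argument expands a test function to second order and controls the resulting terms separately.

The closest antecedent of our proof is Bardet *et al.* (2008). Their Lemma 3 reduces normality to a sum of covariances of complex exponentials, and their Proposition 4.2 applies it to the nonrecursive density estimator, with a bounded Lipschitz kernel, under weak dependence. Comparing a characteristic function with the product of its marginals goes back at least to Newman (1980). Telescoping the past of the sum inside a covariance is standard in the Lindeberg literature (see equation (6) in the arXiv version of El Machkouri (2011)). As we recall it, Bardet *et al.* also use this device and interpolate between two covariance bounds. We claim none of these ideas as new.

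What we add is a form of them, the Lemma of Section 5, that accommodates strong mixing, unbounded responses and unequal bandwidths at once. It shows that the estimate which makes the covariances negligible already allows the individual summands to be treated as independent. Lyapunov's theorem then finishes the proof. There are no blocks, truncation levels, lag cut-offs or expansions of test functions, and the same lemma handles the design matrix and the bias. The only result on dependent variables that we quote is Davydov's covariance inequality.

Theorem 3 of VV is obtained in full, from a subset of its hypotheses. Their Corollary 1 needs a correction, because as printed it neglects a remainder that may diverge. We prove it with the remainder retained, and in the printed form when $nh_n^{2p+3}=O(1)$.

Section 2 fixes the notation and Section 3 states the results. Section 4 contains the counterexample, and Section 5 the proofs.

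## 2. The recursive estimator

Let $\{(X_t,Y_t)\}$ be a strictly stationary process in $\mathbb R^2$. Write $f_X$ for the density of $X_t$, and put $m(u)=E(Y_t\mid X_t=u)$ and $\sigma_Y^2(u)=\operatorname{Var}(Y_t\mid X_t=u)$. Fix a point $x$, a degree $p\ge0$, a kernel $K$ and bandwidths $h_t$, and let $K_t(u)=h_t^{-1}K(u/h_t)$. Define

$$
S_j^{(n)}=\frac1n\sum_{t=1}^n (X_t-x)^jK_t(X_t-x),\qquad
T_j^{(n)}=\frac1n\sum_{t=1}^n (X_t-x)^jK_t(X_t-x)Y_t .
$$

With $S_{(n)}=(S^{(n)}_{j+k})_{0\le j,k\le p}$ and $\vec T_{(n)}=(T^{(n)}_j)_{0\le j\le p}$, the estimator of $\vec\beta=(m^{(j)}(x)/j!)_{0\le j\le p}$ is

$$
\hat{\vec\beta}_{(n)}=S_{(n)}^{-1}\vec T_{(n)}. \tag{2.1}
$$

It may be defined arbitrarily when $S_{(n)}$ is singular. It is recursive because a new observation adds one term to $nS_{(n)}$ and one to $n\vec T_{(n)}$. Its random fluctuation is governed by the vector $\vec T^\star_{(n)}$ with entries

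$$
T^\star_{j,(n)}=\frac1n\sum_{t=1}^n (X_t-x)^jK_t(X_t-x)\,(Y_t-m(X_t)),\qquad 0\le j\le p. \tag{2.2}
$$

## 3. Asymptotic analysis

Let $\mathcal F_{\le s}$ and $\mathcal F_{\ge t}$ be the $\sigma$-fields generated by the observations up to time $s$ and from time $t$ onwards. The mixing coefficients are

$$
\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{\le0},\ B\in\mathcal F_{\ge k}\}.
$$

The following conditions are in force throughout.

**(H.1)** $K$ is bounded and vanishes outside an interval $[-L,L]$.

**(H.2)** $h_n>0$, $h_n\downarrow0$ and $nh_n\to\infty$.

**(H.3)** For some $\delta>2$ and $\epsilon>1-2/\delta$, we have $E|Y_1|^\delta<\infty$ and $\sum_{k\ge1}k^\epsilon\alpha(k)^{1-2/\delta}<\infty$.

**(H.4)** The conditional densities of $X_t$ given $Y_t$, and of $(X_s,X_t)$ given $(Y_s,Y_t)$ for $s<t$, are bounded by one constant.

**(H.5)** $f_X$ and $\sigma_Y^2$ are continuous at $x$, and $m$ is bounded near $x$.

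Each result also uses the following condition, for an integer $q$ that will be specified.

**($\Theta_q$)** The limit $\theta_j=\lim_n n^{-1}\sum_{t=1}^n(h_t/h_n)^j$ exists and is finite for every integer $j$ with $-1\le j\le q$.

These are all hypotheses of VV. Conditions (H.1), (H.2) and (H.4) come from their (A.1), (A.2) and (A.6). Condition (H.3) joins their (A.4) and (A.7), with a common $\delta$ as in their proofs. The continuity in (H.5) is assumed in their Theorem 3, and local boundedness of $m$ follows from their standing smoothness assumption. Their (A.3) gives $(\Theta_{4p})$. We do not assume their (A.5), their blocking condition (A.8), or their continuity condition (A.9) on the conditional law.

Put $\mu_j=\int u^jK(u)\,du$, $\nu_j=\int u^jK^2(u)\,du$, $H_{(n)}=\operatorname{diag}(1,h_n,\dots,h_n^p)$, and

$$
S=(\theta_{j+k}\mu_{j+k})_{0\le j,k\le p},\qquad \tilde S=(\theta_{j+k-1}\nu_{j+k})_{0\le j,k\le p}.
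$$

The first result will serve for both the design matrix and the bias.

**THEOREM 1.** *Assume* (H.1)–(H.5) *and* $(\Theta_j)$ *for some $j\ge0$. If $g$ is a real Borel function continuous at $x$, then*

$$
G_j^{(n)}(g):=\frac1n\sum_{t=1}^n\Big(\frac{X_t-x}{h_n}\Big)^jK_t(X_t-x)\,g(X_t)\ \xrightarrow{P}\ \theta_j\mu_jf_X(x)g(x). \tag{3.1}
$$

The next two results are Theorems 2 and 3 of VV under fewer assumptions. They will be proved together.

**THEOREM 2.** *Under* (H.1)–(H.5) *and* $(\Theta_{2p-1})$*, the covariance matrix of $\sqrt{nh_n}\,H_{(n)}^{-1}\vec T^\star_{(n)}$ converges to $\sigma_Y^2(x)f_X(x)\tilde S$.*

**THEOREM 3.** *Under* (H.1)–(H.5) *and* $(\Theta_{2p-1})$*,*

$$
\sqrt{nh_n}\,H_{(n)}^{-1}\vec T^\star_{(n)}\ \xrightarrow{\mathcal L}\ N_{p+1}\big(\vec0,\ \sigma_Y^2(x)f_X(x)\tilde S\big). \tag{3.2}
$$

To pass to the estimator, suppose that $m^{(p+1)}(x)$ exists, $f_X(x)>0$, $(\Theta_{2p+1})$ holds and $S$ is nonsingular. Taylor's formula with Peano's remainder gives

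$$
m(u)=\sum_{k=0}^p\beta_k(u-x)^k+(u-x)^{p+1}g(u),
$$

where $g$ is continuous at $x$ and $g(x)=m^{(p+1)}(x)/(p+1)!$. Let

$$
D_n=H_{(n)}^{-1}S_{(n)}H_{(n)}^{-1}=\big(G^{(n)}_{j+k}(1)\big)_{0\le j,k\le p}.
$$

By Theorem 1, $D_n\to f_X(x)S$ in probability, so $D_n$ is invertible with probability tending to one. On that event, substituting the expansion of $m$ in (2.1) gives the identity

$$
H_{(n)}(\hat{\vec\beta}_{(n)}-\vec\beta)=D_n^{-1}H_{(n)}^{-1}\vec T^\star_{(n)}+h_n^{p+1}\vec B_n,\qquad
\vec B_n=D_n^{-1}\big(G^{(n)}_{p+1+j}(g)\big)_{0\le j\le p}. \tag{3.3}
$$

Theorem 1 also gives

$$
\vec B_n\xrightarrow{P}\vec B:=\frac{m^{(p+1)}(x)}{(p+1)!}\,S^{-1}\vec\mu_\theta,\qquad
\vec\mu_\theta=(\theta_{p+1+j}\,\mu_{p+1+j})_{0\le j\le p}.
$$

Theorem 3 and Slutsky's lemma now prove part (i) below. Part (ii) follows because $\sqrt{nh_n}\,h_n^{p+1}(\vec B_n-\vec B)\to\vec 0$ in probability when $nh_n^{2p+3}$ is bounded.

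**COROLLARY 1.** *Assume* (H.1)–(H.5) *and* $(\Theta_{2p+1})$*. Suppose that $m^{(p+1)}(x)$ exists, $f_X(x)>0$ and $S$ is nonsingular.*

(i) *With $\vec B_n=\vec B+o_P(1)$ as in* (3.3)*,*

$$
\sqrt{nh_n}\,\Big[H_{(n)}(\hat{\vec\beta}_{(n)}-\vec\beta)-h_n^{p+1}\vec B_n\Big]\ \xrightarrow{\mathcal L}\ N_{p+1}\Big(\vec0,\ \frac{\sigma_Y^2(x)}{f_X(x)}S^{-1}\tilde SS^{-1}\Big). \tag{3.4}
$$

(ii) *If $nh_n^{2p+3}=O(1)$, then* (3.4) *holds with $\vec B$ in place of $\vec B_n$.*

Part (i) is what equations (3.9) and (3.12) of VV yield. Their hypotheses contain $(\Theta_{2p+1})$ when $p\ge1$. When $p=0$, the existence of $\theta_1$ is implicit in their centring term.

The invertibility of $S$, also implicit in VV, is automatic if $K\ge0$ and $\mu_0>0$. Indeed, $M=(\mu_{j+k})$ then has a least eigenvalue $\lambda_0>0$. Moreover, $S$ is the limit of the averages over $t\le n$ of $R_tMR_t$, where $R_t=\operatorname{diag}((h_t/h_n)^j)_{0\le j\le p}$. Since $h_t\ge h_n$, each of these matrices has least eigenvalue at least $\lambda_0$.

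For $h_n=Cn^{-\nu}$ with $0<\nu<1$, the limit $\theta_j$ is finite exactly when $\nu j<1$, and it then equals $1/(1-\nu j)$. Corollary 1(ii) therefore admits, for every $p$, the exponent $\nu=1/(2p+3)$ that balances the orders of the two terms in (3.3). Condition (A.3) of VV excludes this exponent when $p\ge2$.

## 4. A counterexample

Corollary 1 of VV asserts (3.4) with $\vec B$ in place of $\vec B_n$, and with no upper bound on $nh_n^{2p+3}$. This fails for every $p\ge0$, even for independent data.

Take $x=0$, $K=\frac12 I_{[-1,1]}$, $h_n=n^{-1/(6p+6)}$ and $q=2p+2$. Let $Y_t=X_t^q+e_t$, where $X_t$ is uniform on $[-1,1]$, $e_t$ has density $\frac12\exp(-|u|)$, and all the $X_t$ and $e_t$ are independent.

Since $0\le X_t^q\le1$, the conditional density of $X_t$ given $Y_t$ is at most $\exp(1)/2$. Also, $\alpha(k)=0$ for $k\ge1$, all moments are finite, and the conditional law of $Y_t$ varies continuously with $X_t$. Finally, $\theta_j<\infty$ and $nh_n^j\to\infty$ for all $j<6p+6$. Thus (H.1)–(H.5) hold, as do all of (A.1)–(A.9) in VV, and $S$ is nonsingular.

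Here $\vec\beta=\vec B=\vec0$, and (3.3) reads

$$
\sqrt{nh_n}\,H_{(n)}\hat{\vec\beta}_{(n)}=O_P(1)+\sqrt{nh_n^{2q+1}}\;D_n^{-1}\big(G^{(n)}_{q+j}(1)\big)_{0\le j\le p}.
$$

By Theorem 1, the vector multiplying the square root on the right converges in probability to $S^{-1}(\theta_{q+j}\mu_{q+j})_{0\le j\le p}$. This limit is nonzero because $\mu_q>0$. Since $2q+1=4p+5<6p+6$, the norm of the left side tends to infinity in probability, and there is no limit law.

## 5. Appendix: proofs

Constants denoted by $C$ do not depend on $n$, $s$ or $t$. For complex variables, $\operatorname{Cov}(U,V)$ means $E(UV)-E(U)E(V)$. We quote two classical results.

*Davydov's inequality* (Davydov (1968); Hall and Heyde (1980), Corollary A.2). If $s<t$, and $U,V\in L^\delta$ are real and measurable with respect to $\mathcal F_{\le s}$ and $\mathcal F_{\ge t}$ respectively, then

$$
|\operatorname{Cov}(U,V)|\le8\,\alpha(t-s)^{1-2/\delta}\|U\|_\delta\|V\|_\delta .
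$$

Taking real and imaginary parts gives the same bound for complex variables, with constant 32.

*Lyapunov's theorem* (Billingsley (1995), Theorem 27.3). If a triangular array of centred real variables satisfies $\sum_tEZ_{t,n}^2\to v$ and $\sum_tE|Z_{t,n}|^\delta\to0$ for some $\delta>2$, then $\prod_tEe^{iZ_{t,n}}\to e^{-v/2}$. This concerns only the marginal laws. The case $v=0$ follows from Chebyshev's inequality.

Write $r_t=h_t/h_n$, so that $r_t\ge1$ for $t\le n$. Whenever $\theta_j$ is finite,

$$
nh_n^j\to\infty,\qquad\text{and}\qquad \frac1n\sum_{t=1}^nr_t^j\,b_t\to\theta_jb\quad\text{for every sequence } b_t\to b. \tag{5.1}
$$

To see this, note that $\sum_{t\le n}h_t^j\le Cnh_n^j$. Hence $h_n^j\ge h_1^j/(Cn)$, the series $\sum h_t^j$ diverges, and so $nh_n^j\to\infty$. The nonnegative weights $r_t^j/n$ therefore tend to zero for each fixed $t$, while their sum tends to $\theta_j$. This gives the second assertion.

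All our summands will be dominated by multiples of

$$
\eta_t=(1+|Y_t|)\,I\{|X_t-x|\le Lh_t\}.
$$

Conditioning on $Y_t$, or on $(Y_s,Y_t)$, and using (H.4) and $E|Y_1|^\delta<\infty$, we obtain

$$
E\eta_t^{\,l}\le Ch_t\quad(1\le l\le\delta),\qquad E\eta_s\eta_t\le Ch_sh_t\quad(s<t). \tag{5.2}
$$

**LEMMA.** *There are constants $C$ and $\kappa>0$ with the following property. Let $c_1,\dots,c_n\ge0$, and let each $Z_t$ be a real Borel function of $(X_t,Y_t)$ with $|Z_t|\le c_t\eta_t$. Then*

$$
\Big|\operatorname{Var}\sum_{t=1}^nZ_t-\sum_{t=1}^n\operatorname{Var}Z_t\Big|
+\Big|Ee^{i(Z_1+\dots+Z_n)}-\prod_{t=1}^nEe^{iZ_t}\Big|
\le C\sum_{t=1}^nc_t^2h_t^{1+\kappa}. \tag{5.3}
$$

**PROOF.** *Step 1. A covariance bound.* For each $t$, let $U_t$ and $V_t$ be complex variables of modulus at most $c_t\eta_t$, measurable with respect to $\mathcal F_{\le t}$ and $\mathcal F_{\ge t}$ respectively.

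Since $\alpha$ is nonincreasing, (H.3) shows that $\alpha(k)^{1-2/\delta}\sum_{l\le k}l^\epsilon$ is bounded. Thus $\alpha(k)^{1-2/\delta}\le Ck^{-1-\epsilon}$. For $s<t$, using (5.2) first directly and then in Davydov's inequality, we get

$$
|\operatorname{Cov}(U_s,V_t)|\le Cc_sc_t\min\big\{h_sh_t,\ (h_sh_t)^{1/\delta}(t-s)^{-1-\epsilon}\big\}.
$$

The condition $\epsilon>1-2/\delta$ allows us to choose $\lambda$ with

$$
\frac1{1+\epsilon}<\lambda<\frac{\delta}{2\delta-2}<1 .
$$

Put $\rho=\lambda(1+\epsilon)>1$, $\kappa=1-2\lambda(1-1/\delta)>0$ and $d_t=c_th_t^{(1+\kappa)/2}$. The inequality $\min\{y,z\}\le y^{1-\lambda}z^\lambda$ gives $|\operatorname{Cov}(U_s,V_t)|\le Cd_sd_t(t-s)^{-\rho}$. Since $2d_sd_t\le d_s^2+d_t^2$ and $\sum k^{-\rho}<\infty$,

$$
\sum_{1\le s<t\le n}|\operatorname{Cov}(U_s,V_t)|\le C\sum_{t=1}^nc_t^2h_t^{1+\kappa}. \tag{5.4}
$$

The choice $U_t=V_t=Z_t$ bounds the first term of (5.3).

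*Step 2. The characteristic function.* Put $A_0=1$, $A_t=e^{i(Z_1+\dots+Z_t)}$ and $\phi_t=Ee^{iZ_t}$, and now choose

$$
V_t=e^{iZ_t}-1,\qquad U_t=A_t-A_{t-1}=A_{t-1}V_t .
$$

These variables are admissible in Step 1, since $|U_t|=|V_t|\le|Z_t|$. As $A_{t-1}=1+\sum_{s<t}U_s$,

$$
EA_t-\phi_t\,EA_{t-1}=\operatorname{Cov}(A_{t-1},e^{iZ_t})=\sum_{s<t}\operatorname{Cov}(U_s,V_t).
$$

Multiply by $\phi_{t+1}\cdots\phi_n$, which has modulus at most one, and sum over $t$. The left side telescopes to $EA_n-\phi_1\cdots\phi_n$, and (5.4) bounds the right side. □

**PROOF OF THEOREM 1.** Write $G_j^{(n)}(g)=\sum_{t\le n}Z_t$, with the factor $1/n$ included in $Z_t$. For fixed $t$, $Z_t\to0$ almost surely, because $nh_n^j\to\infty$. We may therefore replace $Z_t$ by zero for $t<t_0$, where $t_0$ is so large that $g$ is bounded on $[x-Lh_{t_0},x+Lh_{t_0}]$. By continuity at $x$ and (5.1),

$$
\sum_tEZ_t=\frac1n\sum_{t=t_0}^nr_t^j\int u^jK(u)\,(gf_X)(x+h_tu)\,du\ \longrightarrow\ \theta_j\mu_jf_X(x)g(x).
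$$

Moreover, $|Z_t|\le c_t\eta_t$ with $c_t=Cr_t^j/(nh_t)$. These constants satisfy $\sum_tc_th_t=O(1)$ and $\max_tc_t\le C/(nh_n^{\max(j,1)})\to0$. By the Lemma and (5.2),

$$
\operatorname{Var}\sum_tZ_t\le C\sum_tc_t^2h_t\le C\max_tc_t\to0 .
$$

Chebyshev's inequality gives (3.1). □

**PROOF OF THEOREMS 2 AND 3.** Fix $\vec a\in\mathbb R^{p+1}$ and let $Q(u)=\sum_{j=0}^pa_ju^j$. Then $\sqrt{nh_n}\,\vec a^{\top}H_{(n)}^{-1}\vec T^\star_{(n)}=\sum_{t\le n}Z_t$, where

$$
Z_t=\sqrt{\frac{h_n}{n}}\;Q\Big(\frac{X_t-x}{h_n}\Big)K_t(X_t-x)\,(Y_t-m(X_t)).
$$

Conditioning on $X_t$ gives $EZ_t=0$ and

$$
EZ_t^2=\sum_{j,k=0}^pa_ja_k\,\frac{r_t^{j+k-1}}{n}\int u^{j+k}K^2(u)\,(\sigma_Y^2f_X)(x+h_tu)\,du .
$$

The integrals are finite because $EY_1^2<\infty$, and they tend to $\nu_{j+k}\sigma_Y^2(x)f_X(x)$ as $t\to\infty$. By (5.1), $EZ_t^2\to0$ for each fixed $t$, and

$$
\sum_{t=1}^nEZ_t^2\ \longrightarrow\ v:=\sigma_Y^2(x)f_X(x)\,\vec a^{\top}\tilde S\vec a. \tag{5.5}
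$$

Choose $t_0$ so that $m$ is bounded on $[x-Lh_{t_0},x+Lh_{t_0}]$, and replace $Z_t$ by zero for $t<t_0$. This changes the sum by $o(1)$ in $L^2$ and preserves (5.5). Since $|Q(r_tu)|\le Cr_t^p$ for $|u|\le L$, we now have

$$
|Z_t|\le c_t\eta_t,\qquad c_t=\frac{C\,r_t^{p-1}}{\sqrt{nh_n}},\qquad c_t^2h_t=\frac{C^2r_t^{2p-1}}{n}.
$$

By (H.2) and (5.1), the last time with $b_t=h_t^\kappa$,

$$
\max_tc_t^2\le\frac{C}{nh_n^{\max(2p-1,1)}}\to0,\qquad \sum_tc_t^2h_t=O(1),\qquad \sum_tc_t^2h_t^{1+\kappa}\to0 .
$$

The right side of (5.3) therefore tends to zero. Together with (5.5), this gives $\operatorname{Var}\sum_tZ_t\to v$ for every $\vec a$, which proves Theorem 2.

Finally, by (5.2),

$$
\sum_tE|Z_t|^\delta\le C\big(\max_tc_t\big)^{\delta-2}\sum_tc_t^2h_t\to0 .
$$

The Lemma and Lyapunov's theorem yield

$$
Ee^{i\sum_tZ_t}=\prod_tEe^{iZ_t}+o(1)\ \longrightarrow\ e^{-v/2}.
$$

Since $\vec a$ is arbitrary, Lévy's continuity theorem gives (3.2). □
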